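# Noisy Outstar Avalanches under Widely Spaced Recall Reduce a Space-time Pattern to One of its Still Pictures

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks what repeated recall does to a space-time pattern stored in one of Grossberg's avalanches ([1], [2]). In such a network $K$ outstars share a grid and fire in a fixed order. Each holds one "still picture" of the pattern. A single outstar whose grid starts at rest keeps its picture through any number of recall trials. In an avalanche, however, each outstar samples the fading trace of its predecessor. The trace is exponentially small in the spacing of the signals, so one expects an exponentially long memory. This expectation fails when the signals fluctuate separately.

Let trials be $T$ time units apart, and let the pulses within a trial be $\xi$ units apart. Suppose that the grid starts at rest and receives no external input. Suppose also that the pulses do not overlap, are bounded above and below, are independent and identically distributed across trials, and are exchangeable within a trial. Let $\kappa>0$ be the decay rate of the grid relative to a resting synapse, and let $\sigma^2>0$ measure the fluctuations, as in (5). Fix $K$ and the law of the pulses, and let $T\to\infty$ with $\xi/T\to p$. The following properties hold for both learning laws of [1].

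a) If $0<p<1/(K-1)$, the pattern survives for a number of trials of order $(\kappa T/\sigma)^2$. The rescaled lifetime converges in law to a Brownian exit time from a simplex.

b) All the outstars converge to a common picture. In the limit $T\to\infty$ it is one of the original pictures, chosen by an explicit law that does not depend on $\sigma$. The first picture is chosen with probability $1-(K-1)p$.

c) The differences between the pictures vanish at rates that are asymptotically in arithmetic progression. For linearly independent pictures they are $2j\sigma^2/(\kappa T)$ per trial, $j=1,\dots,K-1$.

By contrast, if the pulses of each trial are identical and $T=K\xi$, the lifetime is at least of order $e^{\kappa\xi}$, and the final picture blends all $K$ originals.

Property (c) follows from a theorem on nearly diagonal random matrices. The $2\times2$ problem goes back to Derrida and Hilhorst [3]. Its balanced case, in which the exponent is inversely proportional to the logarithm of the coupling, is treated in [4]–[7], in part with finer error terms than ours. Theorem 2 gives the leading term of every exponent for $K$ coordinates coupled in a ring, including the transition away from exact balance. We know of no earlier result of this kind for $K\ge3$.

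The proof replaces the matrix product by a Brownian maximum problem, an idea familiar for $K=2$ from [8]. For larger $K$ several paths move on a cylinder (see [9] for two polymers at positive temperature), and their contributions have different signs. We show that these do not cancel at leading order. We then evaluate the maximum using the stationary box-ball carrier of Kuniba, Lyu, and Okado ([10], [11]).

## 2. Network equations

Let $x=(x_1,\dots,x_n)$ be the stimulus traces of the grid. Let $z_k=(z_{k1},\dots,z_{kn})$ be the associational strengths of the $k$th outstar, where $k=1,\dots,K$ and $K\ge2$. During recall,

$$\dot x=-\alpha x+\beta\sum_{k=1}^K\psi_k(t)z_k, \tag{1}$$

and either

$$\dot z_k=-uz_k+v\psi_k(t)x \tag{2}$$

or

$$\dot z_k=(-uz_k+vx)\psi_k(t). \tag{3}$$

As in [1], the two systems are said to be of type (\*) and type (\*\*), respectively. They are Type A avalanches ([1], Section 9), except that the signals $\psi_k$ need not be exact translates of one another. We impose the following conditions.

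**(I) Parameters.** The constants $\alpha,\beta,u,v$ are positive. For (\*), assume $\alpha>u$ and put $\kappa=\alpha-u$. For (\*\*), put $\kappa=\alpha$.

**(II) Initial data.** $x(0)=0$ and $z_k(0)=\zeta_k\theta_k$, where $\zeta_k>0$ and the picture $\theta_k$ is a probability vector.

**(III) Signals.**

$$\psi_k(t)=\sum_{r\ge1}J_{rk}\big(t-(r-1)T-(k-1)\xi\big). \tag{4}$$

The pulses $J_{rk}$ are continuous and vanish outside $[0,\Delta]$. They are bounded above by a constant, and below by a fixed nonnegative continuous function that is not identically zero. We assume $\xi\ge\Delta$ and $T-(K-1)\xi\ge\Delta$. The vectors $(J_{r1},\dots,J_{rK})$, $r\ge1$, are independent and have a common law, which is invariant under permutations of the coordinates.

If $J_{rk}$ is delivered to a single outstar whose grid is at rest, it multiplies the strengths during $[0,\Delta]$ by a positive factor $e^{\eta_{rk}}$. Put

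$$\sigma^2=\tfrac12E(\eta_{r1}-\eta_{r2})^2. \tag{5}$$

In (\*) this factor increases strictly with the amplitude of the pulse. Thus pulses of a fixed shape with independent nonconstant amplitudes give $\sigma>0$.

Only $T$ and $\xi$ will vary. We write

$$L=\kappa T,\qquad L_1=\dots=L_{K-1}=\kappa\xi,\qquad L_K=\kappa\big(T-(K-1)\xi\big).$$

If $\xi/T\to p$, then $L_k/L\to\ell_k$, where $\ell_k=p$ for $k<K$ and $\ell_K=1-(K-1)p$. Outstar indices are read modulo $K$.

## 3. Repeated recall in avalanches of type (\*) and (\*\*)

By linearity, $z_j(rT)=\sum_k\Pi_r(j,k)z_k(0)$, with nonnegative coefficients that do not depend on the initial strengths. The picture held by outstar $j$ after $r$ trials is therefore

$$\frac{z_j(rT)}{\sum_iz_{ji}(rT)}=\sum_kQ_r(j,k)\theta_k,\qquad Q_r(j,k)=\frac{\Pi_r(j,k)\zeta_k}{\sum_i\Pi_r(j,i)\zeta_i}. \tag{6}$$

Let $Y_r$ be the matrix whose rows are these pictures, and write $\mathrm{sv}_1\ge\mathrm{sv}_2\ge\cdots$ for singular values. The *lifetime* $r^*$ is the first $r$ such that $Q_r(k,k)<\frac12$ for some $k$.

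**THEOREM 1.** *Let an avalanche of type* (\*) *or* (\*\*) *satisfy* (I)–(III) *with $\sigma>0$. Let $T\to\infty$ and $\xi/T\to p\in[0,1/(K-1)]$.*

A) *If $0<p<1/(K-1)$, then $r^*/L^2$ converges in law to*

$$\tau^*=\inf\{t:B_k(t)-B_{k+1}(t)=\ell_k\text{ for some }k\}, \tag{7}$$

*where the $B_k$ are independent Brownian motions from $0$ with variance $\sigma^2t$.*

B) *For each $T$, the rows of $Q_r$ converge as $r\to\infty$ to a common probability vector $\rho$. Thus every picture converges to $\sum_k\rho_k\theta_k$. As $T\to\infty$, $\rho$ converges in law to the coordinate vector with index*

$$k^*=1+\operatorname*{arg\,max}_{0\le k\le K-1}(kp-U_k). \tag{8}$$

*Here $U_0=0$, and $U_1<\dots<U_{K-1}$ are the order statistics of $K-1$ independent uniform points of $[0,1]$. In particular, $\Pr(k^*=1)=1-(K-1)p$.*

C) *For $1\le j<\operatorname{rank}Y_0$, the limit $\Lambda_j=-\lim_r r^{-1}\log\mathrm{sv}_{j+1}(Y_r)$ exists almost surely, and*

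$$\Lambda_j=\frac{2j\sigma^2+o(1)}{\kappa T}, \tag{9}$$

*where the error has a nonrandom bound. If the $\theta_k$ are not all equal, the largest distance between two stored pictures decays at the exponential rate $\Lambda_1$.*

**PROPOSITION 1.** *Assume* (I)–(III), *and suppose instead that $J_{r1}=\dots=J_{rK}$ for every $r$ and that $T=K\xi$. There are positive constants $c,C$ such that, for large $T$, $r^*\ge ce^{\kappa\xi}$, every $\rho_k\ge c$, and every $\Lambda_j\le Ce^{-\kappa\xi}$.*

The proofs are completed in Section 7. We first place both avalanches in a larger class of systems.

## 4. Matrices of type $\mathcal R$

Arrange the vertices $1,\dots,K$ in a ring. Give the edge from $k$ to $k+1$ any length $L_k\ge0$, with $\sum_kL_k=L\to\infty$ and $L_k/L\to\ell_k$. Let $L(k,j)$ be the length of the forward arc from $k$ to $j$, with $L(k,k)=0$. The letter $C$ denotes positive constants independent of $L$.

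For each $L$, let real $K\times K$ matrices $A_r$ and vectors $\eta_r\in[-C,C]^K$ be adapted to a filtration $\mathcal F_r$. Suppose that the $\eta_r$ are identically distributed and that $\eta_r$ is independent of $\mathcal F_{r-1}$. Let $\bar\eta_r$ be the average of the coordinates of $\eta_r$, and put $\mu=E\bar\eta_r$. The family is *of type $\mathcal R$* if

$$L\,E(\eta_{rk}-\bar\eta_r)\to\nu_k,\qquad \operatorname{Var}(\eta_{rj}-\eta_{rk})\to2\sigma^2>0\quad(j\ne k), \tag{10}$$

$$A_r(k,k)>0,\qquad|\log A_r(k,k)-\eta_{rk}|\le CL^{-2}, \tag{11}$$

$$|A_r(j,k)|\le Ce^{-L(k,j)}, \tag{12}$$

$$A_r(k+1,k)\ge C^{-1}e^{-L_k}\qquad(r\ge2). \tag{13}$$

For a vector $\nu$ and a set $S$, write $\nu_S=\sum_{k\in S}\nu_k$. When the $\nu_k$ are distinct, put

$$\gamma_m=\frac{\sum_{|S|=m}\nu_S\,w(S)}{\sum_{|S|=m}w(S)},\qquad w(S)=\frac{e^{\nu_S/\sigma^2}}{\prod_{i\in S,\,j\notin S}(\nu_i-\nu_j)}. \tag{14}$$

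Lemma 7 will show that $\gamma_m$ extends continuously to all $\nu$ with zero sum, and that $\gamma_m=\sigma^2m(K-m)$ at $\nu=0$.

**THEOREM 2.** *For a family of type $\mathcal R$, there are numbers $\epsilon_L\to0$ with the following property. For large $L$, $1\le m\le K$, and each nonzero $g\in\wedge^m\mathbb R^K$, almost surely all limit points of*

$$r^{-1}\log\|\wedge^m(A_r\cdots A_1)g\|$$

*lie within $\epsilon_L/L$ of $m\mu+\gamma_m/L$. In particular, if the $A_r$ are independent and identically distributed and $\nu=0$, their Lyapunov exponents are*

$$\lambda_j=\mu+\frac{(K+1-2j)\sigma^2+o(1)}{L},\qquad j=1,\dots,K. \tag{15}$$

**LEMMA 1.** *Under the hypotheses of Theorem 1, $\Pi_r$ is a scalar multiple of $A_r\cdots A_1$, where the $A_r$ are nonnegative and of type $\mathcal R$ with $\nu=0$.*

*Proof:* In (\*), multiply all variables by $e^{ut}$. This adds a constant to $\eta_{rk}$ and leaves (6) unchanged. In both systems, resting strengths are now constant and the resting grid decays at rate $\kappa$. From the start of a pulse to outstar $k$ until the start of the next pulse, the only changes are

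$$x'=e^{-L_k}(ax+bz_k),\qquad z_k'=cx+dz_k. \tag{16}$$

The coefficients depend only on the pulse, and $d=e^{\eta_{rk}}$. By (III), variation of constants, and Liouville's formula, $a,b,c,d$ and $ad-bc$ lie between two positive constants.

Suppose that $x=\sum_j\phi_jz_j$ before the pulse. This holds initially with $\phi=0$. By (16), $x'=\sum_j\phi_j'z_j'$, where

$$\phi_k'=e^{-L_k}\frac{b+a\phi_k}{d+c\phi_k},\qquad \phi_j'=e^{-L_k}\frac{ad-bc}{d+c\phi_k}\,\phi_j\quad(j\ne k). \tag{17}$$

Thus $\phi\ge0$. The first fraction in (17) lies between $b/d$ and $a/c$, and the second is bounded. At the start of a pulse to $k$ we therefore have

$$\phi_j\le Ce^{-L(j,k)}\quad(j\ne k),\qquad \phi_k\le Ce^{-L}.$$

Except at the very first pulse, we also have $\phi_{k-1}\ge C^{-1}e^{-L_{k-1}}$.

The pulse replaces $z_k$ by $dz_k+c\sum_j\phi_jz_j$. Let $A_r$ be the product of these $K$ operations in trial $r$. A forward walk from $k$ to $j$ has length at least $L(k,j)$, and a nonconstant closed walk has length at least $L$. This gives (12), (13), and

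$$0\le A_r(k,k)-e^{\eta_{rk}}\le Ce^{-L}.$$

Exchangeability gives (10). ∎

## 5. A Brownian maximum problem

We begin the proof of Theorem 2. Dividing $A_r$ by $e^{\bar\eta_r}$ lowers the growth rate by $m\mu$ almost surely. Hence we may assume $\sum_k\eta_{rk}=0$.

Let $S,S'$ be sets of $m$ vertices. A *flow* from $S$ to $S'$ is a vector $f$ of nonnegative integers such that

$$f_{k-1}-f_k=1_{S'}(k)-1_S(k).$$

Any two such flows differ by a constant vector. The least flow has minimum $0$ and maximum at most $m$. Its *cost* is $L(S,S')=\sum_kf_kL_k\le mL$. Define $\ell(S,S')$ in the same way from the $\ell_k$.

A *jump* is a passage from $S$ to some $S'\ne S$. It is a *step* if it replaces one element $k$ by $k+1$. Write $W_r=\wedge^mA_r$.

**LEMMA 2.** a) *A sequence of $q$ jumps from $S$ to $S'$ costs $L(S,S')+iL$. The integer $i\ge\max(0,q/K-m)$ does not depend on the edge lengths. If $S=S'$, then $i\ge q/K$.*

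b) *A jump that is not a step can be split into a step and another jump at no extra cost. Repeating this splits it into steps.*

c) *For large $L$,*

$$\log W_r(S,S)=(\eta_r)_S+O(L^{-2}),\qquad |W_r(S',S)|\le Ce^{-L(S,S')}. \tag{18}$$

*If $S\to S'$ is a step and $r\ge2$, then $|W_r(S',S)|\ge C^{-1}e^{-L(S,S')}$, and the sign of this entry depends only on $S$ and $S'$.*

*Proof:* a) The least flows of the jumps add up to a flow from $S$ to $S'$ whose entries sum to at least $q$. Subtract the least flow from $S$ to $S'$.

b) Take a maximal arc of edges on which the least flow attains its maximum. This arc begins at a vertex in $S$ and ends at a vertex outside $S$. It therefore contains an edge with $k\in S$ and $k+1\notin S$. Make that step first. The least flow for the remaining jump is obtained by lowering $f_k$ by one.

c) Expand the minor over bijections $S\to S'$. Moving each element forward to its image defines a flow $f$, and by (12) the corresponding term is $O(e^{-\sum f_kL_k})$. If $S=S'$, or if the jump is a step, exactly one bijection gives the least flow. Every other bijection costs at least $L$ more. Now use (11) and (13). ∎

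The case $m=K$ of Theorem 2 follows from (18), so let $m<K$. Fix $\tau>0$ and put $N=\lfloor\tau L^2\rfloor$. Define $B^L$ by linear interpolation from

$$B^L(r/L^2)=L^{-1}(\eta_1+\dots+\eta_r).$$

By (10) and Donsker's theorem, $B^L$ converges in law to a Brownian motion $B$ in the hyperplane $\sum_kB_k=0$. It has drift $\nu$ and variance $\sigma^2t$ in each direction of the hyperplane.

A *path* $\omega$ consists of jumps $S_0\to\dots\to S_q$ and times $0=t_0\le t_1\le\dots\le t_{q+1}=\tau$. Its *value* is

$$V(\omega)=\sum_{i=0}^q\big[B_{S_i}(t_{i+1})-B_{S_i}(t_i)\big]-\sum_{i=1}^q\ell(S_{i-1},S_i). \tag{19}$$

The first sum is its *gain*. Let $V^L$ be the value computed from $B^L$ and the lengths $L_k/L$.

Each term in the expansion of an entry of $W_N\cdots W_1$ defines a path, with a jump at time $r/L^2$ whenever the $r$th factor is off the diagonal. By Lemma 2,

$$|\text{term}|\le C^{q+1}e^{LV^L(\omega)}, \tag{20}$$

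where $C$ may now depend on $\tau$. If all the jumps are steps with $r\ge2$, the reverse inequality holds with $C^{-q-1}$ in place of $C^{q+1}$.

**LEMMA 3.** *There is a function $R$ of $B^L$ which has bounded second moment and stays bounded along every uniformly convergent sequence $B^L$. For large $L$, every path with $q$ jumps satisfies*

$$V^L(\omega)\le K+1+R-q/(2K),$$

*and the terms with at least $q_0$ jumps have total modulus at most $\exp\{L[K+2+R-q_0/(4K)]\}$.*

*Proof:* Put $\delta=1/(8K^2)$. Mark the successive times $r/L^2$ at which $B^L$ has moved by at least $\delta$, in the maximum norm, since the previous mark. Let $R$ count the marks in $[0,\tau]$.

The waiting times between marks are independent and identically distributed. By Kolmogorov's inequality they exceed a fixed positive number with probability at least $\frac12$. This bounds $ER^2$. Equicontinuity bounds $R$ along a uniformly convergent sequence.

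For large $L$, $B^L$ is within $2\delta$ of a step function with $R$ discontinuities, each of size at most $2\delta$. The gain is thus at most

$$4m\delta(q+1)+2m\delta R\le(q+1+R)/(2K).$$

The cost is at least $q/K-m$, which proves the first bound. At most $2^K(2^KN)^q$ terms have $q$ jumps, so summing (20) proves the second. ∎

For a function $h$ on $m$-sets with values in $[-\infty,0]$ and $\max h=0$, put

$$F(h)=\max_\omega\,[h(S_0)+V(\omega)].$$

The bound of Lemma 3 passes to the limit, so the maximum is attained. A jump at time $0$ costs at most $m$, whence

$$F(0)-m\le F(h)\le F(0). \tag{21}$$

The next lemma is what prevents cancellation.

**LEMMA 4.** *For fixed $h$, almost surely the maximizing path is unique, satisfies $0<t_1<\dots<t_q<\tau$, and makes only steps.*

*Proof:* By the Cameron–Martin theorem we may take $\nu=0$. For $S\ne S'$, the process $B_S-B_{S'}$ is a nondegenerate Brownian motion, so it takes both signs arbitrarily soon. A path with jumps at time $0$ can therefore be improved by slightly delaying the last of them. Jumps at time $\tau$ are excluded symmetrically.

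Suppose that the jumps of a maximizing path at an interior time $t$ lead from $S$ to $S'$. They cannot revisit a set, since deleting a closed loop saves at least $1$. In particular $S\ne S'$. Moving these jumps together shows that $t$ is a local maximum point of $X=B_S-B_{S'}$.

If they do not consist of a single step, Lemma 2b lets us assume that the last of them starts from a set $S''\notin\{S,S'\}$. Delaying this jump cannot help. Hence the increments of $B_{S''}-B_{S'}$ over $[t,t+\epsilon]$ are nonpositive for all small $\epsilon$. Three distinct vertices of a cube are not collinear, so

$$B_{S''}-B_{S'}=cX+X',$$

where $c$ is a constant and $X'$ is a nondegenerate Brownian motion independent of $X$.

It suffices to exclude this behavior when $t$ is the maximum point of $X$ on a fixed rational interval. By [12], the descent of $X$ after $t$ is a rescaled Brownian meander. The variables $\epsilon^{-1/2}|X(t+\epsilon)-X(t)|$ are therefore tight as $\epsilon\downarrow0$. By Fatou's lemma they are almost surely bounded along some sequence $\epsilon_i\downarrow0$ determined by $X$. Conditionally on $X$, Blumenthal's zero-one law gives

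$$\limsup_i\epsilon_i^{-1/2}[X'(t+\epsilon_i)-X'(t)]=\infty.$$

This contradicts the nonpositivity of the increments.

For uniqueness we use Lemma 2.6 of [13]: a continuous Gaussian process on a $\sigma$-compact metric space almost surely has at most one maximum point if its increments between distinct points have nonzero variance. This applies to the paths with strictly increasing times and $h(S_0)>-\infty$, because two such paths occupy different sets on some interval. ∎

For $m=1$, let $D_\tau(k,j)$ be the greatest value of a path from $k$ to $j$.

**LEMMA 5.** *Consider realizations along which $B^L\to B$ uniformly on $[0,\tau]$.*

a) *If $L^{-1}\log|g^L(S)|\to h(S)$ for every $S$, and $B$ satisfies the conclusion of Lemma 4, then $L^{-1}\log\|W_N\cdots W_1g^L\|\to F(h)$.*

b) *If the $A_r$ are nonnegative, then $L^{-1}\log(A_N\cdots A_1)(j,k)\to D_\tau(k,j)$.*

*Proof:* By Lemma 3 we may discard the terms with at least $q_0$ jumps, for a large fixed $q_0$. The number of remaining terms is polynomial in $L$. Their paths lie in a compact set on which $V^L\to V$ uniformly. Thus (20) gives both upper bounds.

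For (a), take a small neighborhood of the maximizer among paths with the same sequence of sets. The terms outside it contribute at most $e^{L(F(h)-\epsilon)}$ for some $\epsilon>0$. The terms inside it belong to the same coordinate and, by Lemma 2c, have the same sign. The largest has modulus $e^{L(F(h)+o(1))}$.

For (b), all terms are nonnegative. By Lemma 2b and continuity, $D_\tau(k,j)$ is approached by paths that make only steps, at distinct interior times. ∎

## 6. Evaluation by rectangular tableaux

In this section $L$ is an integer, $L_K=L$, and the other lengths are zero. Words have letters in $\{1,\dots,K\}$. A semistandard tableau is identified with its row word, which lists the rows from bottom to top. We use three standard facts ([14], Chapters 1–3 and Appendix A).

1) The row and column words of a tableau are Knuth equivalent, and Knuth equivalence $\equiv$ respects concatenation.

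2) The greatest total length of $m$ disjoint weakly increasing subwords is invariant under Knuth equivalence (Greene's theorem).

3) Let $P$ range over tableaux with $m$ rows of length $L$. Row insertion $(P,a)\mapsto Pa$ and column insertion $(b,P)\mapsto bP$ are both bijections onto the tableaux of shapes $(L+1,L^{m-1})$ and $(L^m,1)$.

Let $\chi(b,P)=1$ if $b$ is at most the first entry of the bottom row of $P$, and let $\chi(b,P)=0$ otherwise. Then $bP$ has shape $(L+1,L^{m-1})$ exactly when $\chi=1$.

For $s\in\{1,\dots,K\}^m$, let $H_{\mathbf w}(s)$ be the greatest total length of $m$ disjoint weakly increasing subwords of $\mathbf w$, where the $i$th uses only letters $\le s_i$. Empty subwords are allowed.

The function $H_{\mathbf w}$ is Knuth invariant. To see this, order $s_1\ge\dots\ge s_m$ and choose new letters $e_1>\dots>e_m$ with $s_i<e_i<s_i+1$. Append $M$ copies of $e_1$, then $M$ copies of $e_2$, and so on, where $M>|\mathbf w|$. The invariant in (2) for the extended word is $H_{\mathbf w}(s)+mM$.

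Put $c(s,s')=L\,\#\{i:s_i>s_i'\}$. This cost satisfies the triangle inequality. Define

$$\overline H(s')=\max_s[H(s)-c(s,s')],\qquad \mathcal T_aH(s')=\max_s[H(s)+1_{a\in s}-c(s,s')].$$

Considering whether the last letter is used gives

$$H_{\mathbf wa}(s')=\max_{s\le s'}[H_{\mathbf w}(s)+1_{a\in s}].$$

Hence $\mathcal T_aH_{\mathbf w}=\overline{H_{\mathbf wa}}$.

The next lemma is in the spirit of the descriptions of box-ball invariants in [15] and [16]. We prove directly the form that we need.

**LEMMA 6.** *If $P,P'$ have shape $(L^m)$ and $Pa\equiv bP'$, then $\mathcal T_aH_P=H_{P'}+\chi(b,P')$.*

*Proof:* We must show that $\overline{H_{bP'}}=H_{P'}+\chi$. Every weakly increasing subword of $P'$ has length at most $L$. Lowering one bound $s_i$ therefore loses at most $L$, so $\overline{H_{P'}}=H_{P'}$.

Let $\chi=0$, and use the column word of $P'$. The letter $b$ and the first column form a strictly decreasing word of length $m+1$. A family of $m$ weakly increasing subwords that uses $b$ must miss a letter of this column, and that letter can replace $b$. Hence $H_{bP'}=H_{P'}$.

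Let $\chi=1$. Since $H_{bP'}\le H_{P'}+1$, only the lower bound needs proof. Order $s_1\ge\dots\ge s_m$ and take an optimal family for $H_{P'}(s)$ in the row word. If some member uses the bottom row, it begins there, and $b$ can be prefixed to it.

Otherwise the family lies in the other $m-1$ rows. Give each of its letters a rank, namely the greatest length of a strictly decreasing subword that ends there and uses only letters of the family. Ranks are at most $m-1$, and the letters of each rank form a weakly increasing subword. A letter of rank $i$ is the smallest of $i$ letters from different members of the family, so it is at most $s_i$.

Use these $m-1$ subwords, and let the $m$th be $b$ followed by the bottom row. This gives

$$H_{bP'}(s_1,\dots,s_{m-1},K)\ge H_{P'}(s)+L+1.$$

Changing the last bound to $s_m$ costs at most $L$. ∎

**LEMMA 7.** *The function* (14) *extends continuously, equals $\sigma^2m(K-m)$ at $\nu=0$, and satisfies $|EF(0)-\gamma_m\tau|\le3m$ for all edge lengths $\ell_k$.*

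*Proof:* A change of time reduces the problem to $\sigma^2=1/K$. By Lemma 2a, changing the edge lengths alters every path value by at most $m$. It therefore suffices to obtain the bound $2m$ when $\ell_K=1$.

Let $a_1,a_2,\dots$ be independent letters with probabilities $\pi_k=1/K+\nu_k/L$. Then $\eta_{rk}=1_{a_r=k}-1/K$ satisfies (10). Let

$$\Phi=\max_{S_1,\dots,S_N}\Big[\sum_{r=1}^N1_{a_r\in S_r}-\sum_{r=2}^NL(S_{r-1},S_r)\Big].$$

By Donsker's theorem and Lemma 3, $(\Phi-mN/K)/L$ converges in law to $F(0)$. The expectations also converge. Indeed, Lemma 3 and a constant path give upper and lower bounds with bounded second moments.

Let $\Phi'=\max\mathcal T_{a_N}\cdots\mathcal T_{a_1}0$. This is the same maximum taken over tuples, which may have repeated entries, with cost $c$. Splitting jumps into steps shows that $\Phi\le\Phi'$.

Conversely, follow an optimal sequence of tuples by the lazy strategy of server problems [17]. Start with any labeled $m$-set. If the $r$th tuple contains $a_r$ in position $i$ and the current set does not contain $a_r$, move element $i$ to $a_r$. Otherwise do nothing. No reward is lost. After its first move, element $i$ visits a subsequence of the values of the $i$th entry. The triangle inequality gives $\Phi'\le\Phi+mL$.

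We now use the stationary carrier of [10], [11]. Choose $P_0$ of shape $(L^m)$, independently of the letters, with probability proportional to the product of the $\pi_k$ over its entries. Define $P_r$ and $b_r$ by $P_{r-1}a_r\equiv b_rP_r$, and put $\chi_r=\chi(b_r,P_r)$. By fact (3), the map $(P_{r-1},a_r)\mapsto(b_r,P_r)$ is a bijection that preserves the multiplicity of each letter. Hence every $P_r$ has the law of $P_0$, and

$$E\chi_r=\frac{\mathsf s_{(L+1,L^{m-1})}(\pi)}{\mathsf s_{(L^m)}(\pi)}, \tag{22}$$

where $\mathsf s_\lambda$ is the Schur polynomial. By Lemma 6,

$$\mathcal T_{a_N}\cdots\mathcal T_{a_1}H_{P_0}=H_{P_N}+\sum_{r=1}^N\chi_r. \tag{23}$$

The maps $\mathcal T_a$ preserve order and commute with adding constants, and $0\le H_P\le mL$. Hence $|\Phi-\sum\chi_r|\le2mL$. It remains to find the limit of $L(E\chi_r-m/K)$.

For $\nu=0$, Weyl's dimension formula turns (22) into

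$$E\chi_r=\frac{m(L+K)}{K(L+m)}=\frac mK+\frac{m(K-m)}{K(L+m)}.$$

The limit is $\sigma^2m(K-m)$.

For distinct $\nu_k$, expand the determinant formula for $\mathsf s_\lambda$ along its first $m$ rows. The denominator and numerator of (22) become $\sum_Sw_L(S)$ and $\sum_S\pi_Sw_L(S)$, where

$$w_L(S)=\frac{\prod_{i\in S}\pi_i^{L+K-m}}{\prod_{i\in S,\,j\notin S}(\pi_i-\pi_j)}.$$

Now $K^{m(L+K-m)}L^{-m(K-m)}w_L(S)\to w(S)$. Moreover $\sum_Sw(S)>0$, because there are at least $C^{-1}L^{m(K-m)}$ tableaux of shape $(L^m)$, each of weight at least $C^{-1}K^{-mL}$. The limit is therefore (14).

Finally, $EF(0)/\tau$ is Lipschitz in $\nu$, uniformly in $\tau$. Letting $\tau\to\infty$ shows that the limits just computed form a Lipschitz function of $\nu$. This function and the asserted inequality extend by continuity. ∎

*Proof of Theorem 2:* Fix $\tau$. For a unit vector $g$, put $X=L^{-1}\log\|W_N\cdots W_1g\|$. We claim that for large $L$,

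$$|EX-\gamma_m\tau|\le4m+1, \tag{24}$$

uniformly in $g$ and in all matrices satisfying (11)–(13) with the given constants and laws of $\eta$.

Suppose that (24) fails along a sequence. Pass to a subsequence on which $L^{-1}\log|g^L(S)|\to h(S)$ for every $S$. Then $\max h=0$. By Skorokhod's representation and Lemmas 4 and 5, $X$ converges in law to $F(h)$.

For $A=A_N\cdots A_1$, (18) bounds $\det A$ above and below by positive constants. Also

$$\|(\wedge^mA)^{-1}\|=\|\wedge^{K-m}A\|/\det A.$$

Lemma 3, applied to $m$ and to $K-m$, gives $|X|\le C+R$. Thus $EX\to EF(h)$. By (21) and Lemma 7, this contradicts the failure of (24).

The estimate (24) applies to each successive block of $N$ matrices, conditionally on the past. For fixed $L$, the increments of $\log\|W_r\cdots W_1g\|$ are bounded. By the strong law for bounded martingale differences, all limit points of $r^{-1}\log\|W_r\cdots W_1g\|$ almost surely lie within $(4m+1)L/N$ of $\gamma_m\tau L/N$. Multiply by $L$, let $L\to\infty$, and then let $\tau\to\infty$. Taking differences in $m$ gives (15). ∎

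## 7. Lifetime, survivor, and rates of forgetting

We return to the avalanche. For fixed $T$, every product of $K$ consecutive matrices $A_r$ has its entries between two positive constants. The total strengths of the $K$ outstars are therefore comparable, uniformly in $r$.

By (6), $Q_{r+1}$ is a stochastic matrix times $Q_r$. Likewise $Q_{r+K}$ is a stochastic matrix with entries bounded away from zero times $Q_r$. Hence the rows converge to a common vector $\rho$, which lies in the convex hull of the rows of every $Q_r$.

In proving (A) and (B), we take $m=1$ and use a coupling under which $B^L\to B$ locally uniformly. Adding a common function to all coordinates of $B$ changes all path values equally. We may therefore compare values using independent Brownian coordinates.

*Proof of Theorem 1A:* Put $G_k=B_k-B_{k+1}-\ell_k$, so that $\sum_kG_k=-1$. Split a path ending at $j$ into steps, and let its $i$th step leave $k_i$ at time $t_i$. Then (19) becomes

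$$V=B_j(\tau)+\sum_iG_{k_i}(t_i). \tag{25}$$

If $\tau<\tau^*$, then for some $\epsilon>0$ all the $G_k$ are at most $-\epsilon$ on $[0,\tau]$. The same holds for their discrete counterparts when $L$ is large, after decreasing $\epsilon$. Let $r\le N$. By (20) and (25), the terms with jumps in any row of $\Pi_r$ total at most

$$\sum_{q\ge1}C^{q+2}(KN)^qe^{-L\epsilon q}=o(1)$$

times the term without jumps. Thus $Q_r$ tends to the identity uniformly for $r\le N$, and $\liminf r^*/L^2\ge\tau^*$.

At time $\tau^*$ some $G_k$ vanishes, while some other $G_i$ is negative on all of $[0,\tau^*]$. By continuity and the strong Markov property, there are times $\tau>\tau^*$, arbitrarily close to $\tau^*$, such that

$$G_k(\tau)>0,\qquad\sum_i\max_{[0,\tau]}G_i<0.$$

A closed path crosses every edge equally often. Hence (25) gives

$$D_\tau(k+1,k+1)=B_{k+1}(\tau)<D_\tau(k,k+1).$$

By Lemma 5b, $Q_N(k+1,k+1)\to0$. Thus $\limsup r^*/L^2\le\tau^*$. ∎

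*Proof of Theorem 1B:* We first show that maximizing paths meet. Let $\mathcal E_i$ be the event that, on $[i,i+1]$, $B(t)-B(i)$ stays within $1/(8K)$ of $(10(t-i),0,\dots,0)$ in the maximum norm. These events are independent and have the same positive probability. On $\mathcal E_i$, a portion of a path in $[i,i+1]$ with $q$ jumps gains ten times the time it spends at vertex $1$, with an error of at most $(q+1)/(4K)$.

A path that avoids vertex $1$ on one half of this interval has value at most $2$ there, by Lemma 2a. Moving to $1$, staying there, and returning gives more than $2$. So a maximizing path with prescribed endpoints visits $1$ in both halves. Between these visits, an excursion with $q\ge1$ jumps costs at least $q/K$ and improves the gain by at most $(q+2)/(4K)<q/K$. The path is therefore at $1$ at time $i+\frac12$. Consequently, with probability tending to one as $\tau\to\infty$, there are functions $D',D''$ such that

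$$D_\tau(k,j)=D'(k)+D''(j)\quad\text{for all }k,j. \tag{26}$$

Next let $p=0$, and use (23) with $m=1$ and $\nu=0$. Each $P_r$ is a uniformly chosen row of length $L$, and $H_P(k)$ counts its entries that are at most $k$. The multiplicities of the letters form a uniformly chosen composition of $L$ into $K$ nonnegative parts. Hence the vector $\big([H_P(K)-H_P(K-k)]/L\big)_k$ converges in law to $(U_k)_k$.

Letting $L\to\infty$ in (23), we find a random $h$ such that

$$h'(j)=\max_k[h(k)+D_\tau(k,j)]$$

has $(h'(K)-h'(K-k))_k$ distributed as $(U_k)_k$. When (26) holds, $h'-D''$ is constant. Hence $(D_\tau(i,K)-D_\tau(i,K-k))_k$ converges in law to $(U_k)_k$ as $\tau\to\infty$, for each $i$. Reversing time and relabeling $k$ as $K+1-k$ preserves the law of the problem. It gives the same limit for $(D_\tau(1,j)-D_\tau(k+1,j))_k$.

For general $p$, the cost of every path from $k$ to $j$ changes by $(j-k)p$. Therefore

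$$\big(D_\tau(k+1,j)-D_\tau(1,j)\big)_{0\le k<K}\longrightarrow(kp-U_k)_{0\le k<K}\quad\text{in law}.$$

The limit almost surely has a unique largest coordinate. By (26), with probability tending to one, a single index strictly maximizes $D_\tau(\cdot,j)$ for every $j$, and its law tends to that of $k^*$. On this event Lemma 5b shows that every row of $Q_N$, and hence $\rho$, tends to the corresponding coordinate vector as $L\to\infty$. Letting $\tau\to\infty$ proves (8).

The last assertion is Daniels' formula [18], which states that $\Pr(U_k>kp\text{ for }1\le k<K)=1-(K-1)p$. ∎

*Proof of Theorem 1C:* Let $Z_r=A_r\cdots A_1Z_0$, where $Z_0$ has rows $z_k(0)$. For $m\le\operatorname{rank}Z_0$, the product of the $m$ largest singular values of $Z_r$ is comparable to

$$\max_g\|\wedge^m(A_r\cdots A_1)g\|,$$

where $g$ runs over the nonzero columns of $\wedge^mZ_0$.

This quantity has an exponential growth rate. Indeed, appending the row $x=\sum_j\phi_jz_j$ changes the singular values by bounded factors. The enlarged matrix evolves by independent, identically distributed, bounded matrices with bounded inverses, so Oseledets' theorem applies. By Theorem 2 the rate is $m\mu+(\gamma_m+o(1))/L$.

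The row sums of $Z_r$ are all comparable to $\mathrm{sv}_1(Z_r)$. Thus $\mathrm{sv}_{j+1}(Y_r)$ is comparable to $\mathrm{sv}_{j+1}(Z_r)/\mathrm{sv}_1(Z_r)$. Since

$$\gamma_1-(\gamma_{j+1}-\gamma_j)=2j\sigma^2,$$

we obtain (9).

For probability vectors $y,y'$, the norms $\|y\wedge y'\|$ and $\|y-y'\|$ are comparable, because $y\wedge y'=y\wedge(y'-y)$ and $y_i-y_i'=\sum_l(y_iy_l'-y_ly_i')$. Also $\mathrm{sv}_1(Y_r)$ is bounded above and below. Hence the largest distance between two rows of $Y_r$ is comparable to $\mathrm{sv}_2(Y_r)$. ∎

*Proof of Proposition 1:* Put $\varepsilon=e^{-\kappa\xi}$. The estimates of Lemma 1, and the existence of $\rho$ and $\Lambda_j$, did not use $\sigma>0$. The estimates now give

$$A_r=e^{\eta_{r1}}(I+\varepsilon\Gamma_r),$$

where $0\le\Gamma_r\le C$ entrywise and $\Gamma_r(k+1,k)\ge C^{-1}$ for $r\ge2$. The scalar factors do not affect (6).

For small $c$, a product of at most $c/\varepsilon$ of the remaining factors is close to $I$. This bounds $r^*$. Each factor changes every singular value by a factor $1+O(\varepsilon)$, which bounds $\Lambda_j$. Finally, for $r=\lceil1/\varepsilon\rceil$ the entries of the product are bounded above by a constant. They are bounded below by

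$$\min_{0\le i<K}\binom{r-1}{i}(\varepsilon/C)^i,$$

which stays away from zero. All entries of $Q_r$, and hence of $\rho$, are therefore bounded away from zero. ∎

## 8. Spontaneous recovery and primacy

Section 8 of [1] explains spontaneous recovery by the persistence of relative strengths while absolute strengths decay. Theorem 1 marks a limit to this mechanism when outstars share a grid. Recall destroys the relative strengths too, and restoring their absolute size cannot then bring back the moving picture.

The reason is that the logarithms of the total strengths perform random walks. After a number of trials of order $(\kappa T/\sigma)^2$, one outstar is so much stronger than its successor that even its exponentially small trace overwrites the successor's picture. A long pause between trials protects the first outstar, which accounts for the primacy effect in (8). When $T=K\xi$, the spacings of the $U_k$ are cyclically symmetric and $k^*$ is uniform. The Type B avalanches of [1], which give each outstar its own grid, do not suffer this interference.

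Our results keep $K$ fixed and give no rate for the $o(1)$ terms. Overlapping pulses, and outstars that are called in random order, lead to other couplings than the ring and are not covered.

## References

1. S. Grossberg, Some networks that can learn, remember, and reproduce any number of complicated space-time patterns, II, *Stud. Appl. Math.* **49** (1970), 135–166.
2. S. Grossberg, Some networks that can learn, remember, and reproduce any number of complicated space-time patterns, I, *J. Math. Mech.* **19** (1969), 53–91.
3. B. Derrida and H. J. Hilhorst, Singular behaviour of certain infinite products of random 2×2 matrices, *J. Phys. A* **16** (1983), 2641–2654.
4. G. Giacomin and R. L. Greenblatt, Lyapunov exponent for products of random Ising transfer matrices: the balanced disorder case, *ALEA* **19** (2022), 701–728.
5. O. Collin, On the large interaction asymptotics of the free energy density of the Ising chain with disordered centered external field, arXiv:2403.19626.
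6. J. De Moor, C. Sadel, and H. Schulz-Baldes, Scaling of the Lyapunov exponent at a balanced hyperbolic critical point, arXiv:2411.11063.
7. O. Collin, G. Giacomin, R. L. Greenblatt, and Y. Hu, On the Lyapunov exponent for the random field Ising transfer matrix, in the critical case, arXiv:2501.08797.
8. D. S. Fisher, P. Le Doussal, and C. Monthus, Nonequilibrium dynamics of random field Ising spin chains: exact results via real space renormalization group, *Phys. Rev. E* **64** (2001), 066107.
9. A. De Luca and P. Le Doussal, Free energy distribution for two non-crossing directed polymers on the cylinder, arXiv:2611.23981.
10. A. Kuniba, H. Lyu, and M. Okado, Randomized box-ball systems, limit shape of rigged configurations and thermodynamic Bethe ansatz, *Nucl. Phys. B* **937** (2018), 240–271.
11. A. Kuniba and H. Lyu, Large deviations and one-sided scaling limit of randomized multicolor box-ball system, arXiv:1808.08074.
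12. I. V. Denisov, A random walk and a Wiener process near a maximum, *Theory Probab. Appl.* **28** (1984), 821–824.
13. J. Kim and D. Pollard, Cube root asymptotics, *Ann. Statist.* **18** (1990), 191–219.
14. W. Fulton, *Young Tableaux*, Cambridge University Press, 1997.
15. J. Lewis, H. Lyu, P. Pylyavskyy, and A. Sen, Scaling limit of soliton lengths in a multicolor box-ball system, arXiv:1911.04458.
16. T. Lam, P. Pylyavskyy, and R. Sakamoto, Rigged configurations and cylindric loop Schur functions, arXiv:1410.4455.
17. M. S. Manasse, L. A. McGeoch, and D. D. Sleator, Competitive algorithms for server problems, *J. Algorithms* **11** (1990), 208–230.
18. H. E. Daniels, The statistical theory of the strength of bundles of threads. I, *Proc. Roy. Soc. London A* **183** (1945), 405–435.
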